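# On Hierarchical Diameter-Clustering with Extra Clusters and Extra Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of hierarchy is the worst-case factor lost when the clusterings for all $k$ must be nested, with no limit on running time. For the maximum cluster diameter it is known to be $3+2\sqrt2$. We ask how far it falls when the hierarchy may use more than $k$ clusters against an optimum that uses $k$.

In general metrics, $k^{1+o(1)}$ clusters give no improvement: the price stays $3+2\sqrt2$, and the randomized price is exactly $3.591\ldots$. With $k^\gamma$ clusters the price falls for every $\gamma>1$, and it equals $1$ if and only if $\gamma\ge4$. In graphs excluding a fixed minor, $O(k)$ clusters give ratio $1+\epsilon$ for each fixed $\epsilon>0$. In every other class of graphs, with arbitrary edge lengths, they give no improvement. Finally, for the offline hierarchical supplier problem the price is exactly $3+2\sqrt2$ from $4k$ to $k^{1+o(1)}$ suppliers, exactly $4$ from $k^4$ to quasi-polynomially many, and exactly $3$ from $16^k$ on.

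## 1 Introduction

A hierarchical clustering describes a data set at all levels of detail with a single tree. This convenience has a cost, because the best partitions into different numbers of clusters need not be nested. A user who finds the $k$ top clusters too wide has an obvious remedy: cut the tree lower. One might hope that $10k$ clusters of a well-built tree are nearly as good as the best $k$ clusters. This paper studies whether the remedy works.

The *cost* of a partition of a finite metric space is its largest cluster diameter, and $\mathrm{OPT}_k$ is the least cost of a partition into at most $k$ clusters. A *budget* is a function $b$ with $b(k)\ge k$.

**Definition 1.** *A $b$-hierarchy is a sequence of partitions $P_1,P_2,\dots$ such that $P_{k+1}$ refines $P_k$ and $|P_k|\le b(k)$. It has ratio $\alpha$ if $\mathrm{cost}(P_k)\le\alpha\,\mathrm{OPT}_k$ for all $k$. The price $p(b)$ is the infimum of the $\alpha$ for which every finite metric has a $b$-hierarchy of ratio $\alpha$.*

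Splitting clusters one at a time turns a $b$-hierarchy into an ordinary hierarchical clustering whose $b(k)$-clustering costs no more than $P_k$. The *randomized price* is defined with a random $b$-hierarchy and $E(\mathrm{cost}(P_k))$. These notions place no restriction on computation, so our lower bounds apply to all algorithms, offline or online.

For $b(k)=k$, the algorithms of Charikar, Chekuri, Feder and Motwani [5] and of Dasgupta and Long [8] have ratio $8$, or $2e$ with randomization. Lin et al. [13] gave a general framework for such results. Das and Kenyon-Mathieu [7] asked what unlimited computation can achieve, and proved lower bounds of $2$ (deterministic) and $3/2$ (randomized). Arutyunova and Röglin settled the deterministic question; see also Bock [3].

**Theorem 1 ([2]).** *For $b(k)=k$, the price is $\alpha^*=3+2\sqrt2$.*

Do extra clusters help? When only the *sets of centers* must be nested, and points may be reassigned freely, they help a great deal. For $k$-median, Chrobak, Kenyon, Noga and Young [6] showed that $4k$ nested centers match the best $k$ centers, and that the factor $4$ is tight. Extra clusters also help incremental algorithms detect well-separated clusters [1]. Our first result is that nested *partitions* behave differently. Let
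$$w=\min_{q>1}\frac{q+1}{\ln q}=3.591\ldots$$
Upper bounds on budgets are always meant as $k\to\infty$.

**Theorem 2. (Rigidity)** *If $k\le b(k)\le k^{1+o(1)}$, then the price is $\alpha^*$ and the randomized price is $w$. For the maximum radius objective, with any data point allowed as a center, the two values are $4$ and $e$.*

The randomized statement is new even for $b(k)=k$, where the best published lower bound we know for the diameter is the $3/2$ of [7]. For the discrete radius and $b(k)=k$, the value $4$ is due to [2, 11].

How many clusters does it take, then? We find both the exponent at which the price starts to fall and the exponent at which it reaches $1$.

**Theorem 3. (Exponent)**

(a) *Every finite metric has a $k^4$-hierarchy of ratio $1$.*

(b) *If $b(k)=O(k^\gamma)$ with $\gamma<4$, then $p(b)>1$.*

(c) *For every $\gamma>1$ we have $p(k^\gamma)<\alpha^*$.*

Is the remedy more useful on structured data, such as planar networks? For a class $\mathcal G$ of connected graphs, a *$\mathcal G$-metric* is a set of vertices of a graph in $\mathcal G$, with shortest-path distances under arbitrary positive edge lengths. With a constant factor more clusters, either almost all of the price disappears or none of it does.

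**Theorem 4. (Dichotomy)** *If the graphs in $\mathcal G$ exclude $K_h$ as a minor, then for each $\epsilon>0$ there is $A=A(h,\epsilon)$ such that every $\mathcal G$-metric has an $Ak$-hierarchy of ratio $1+\epsilon$. If there is no such $h$, the price on $\mathcal G$-metrics is $\alpha^*$ for every budget $b(k)\le k^{1+o(1)}$.*

What about extra suppliers? In the $k$-supplier problem, customers and suppliers lie in a metric space. We open at most $k$ suppliers and assign each customer to one of them. The cost is the largest distance from a customer to its supplier, and $\mathrm{OPT}_k$ is the least cost. In the hierarchical version, introduced in [7], a supplier that closes passes its whole customer list to one that stays open.

Formally, a supplier $b$-hierarchy consists of supplier sets $S_1\subseteq S_2\subseteq\cdots$ with $|S_k|\le b(k)$ and assignments $f_k$ to $S_k$. We require $f_k=g_k\circ f_{k+1}$ for some $g_k:S_{k+1}\to S_k$ that fixes $S_k$. Let $p_{\rm sup}(b)$ be the corresponding price, with all customers known in advance. The online algorithm of [7] has ratio $17$ for $b(k)=k$. Here no budget removes the price, and it has three plateaus.

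**Theorem 5. (Supplier)**
$$p_{\rm sup}(b)=\begin{cases}3+2\sqrt2&\text{if }\ 4k\le b(k)\le k^{1+o(1)},\\ 4&\text{if }\ k^4\le b(k)\le 2^{(\log k)^{O(1)}},\\ 3&\text{if }\ b(k)\ge16^k.\end{cases}$$

The lower bounds in Theorems 2 and 5 share one tool. We build a locally tree-like metric in which every hierarchy, after restriction to a constant fraction of the points, makes the same sequence of choices everywhere. That sequence is a strategy in a bidding game, whose value we can compute.

## 2 Review of merging and bidding

### 2.1 The Merging Algorithm

The following is a form of the algorithm of [2], with the random offset of [5, 8].

Each cluster has a representative point. To *merge along* a partition $O$, unite the clusters whose representatives lie in the same cluster of $O$, and keep one of their representatives. Suppose that $\mathrm{cost}(O)\le\beta$ and that every point is within $H$ of its representative. Then the result has at most $|O|$ clusters and cost at most $\beta+2H$, and every point is within $H+\beta$ of its new representative.

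Fix $q>1$ and $\xi\in[0,1)$, and let $r_i=q^{i+\xi}$. Start with singletons and with $r_i$ below every positive distance. At step $i$, merge along a smallest partition of cost at most $r_i$. Let $P_k$ be the result of the first step with $r_i\ge\mathrm{OPT}_k$. If $\mathrm{OPT}_k=0$, this consists of singletons. In all cases $|P_k|\le k$ and
$$\mathrm{cost}(P_k)\le r_i+2\sum_{j<i}r_j\le r_i\,\frac{q+1}{q-1}.\tag{1}$$
For $q=1+\sqrt2$ the ratio is $\alpha^*$. For uniform $\xi$ we have $E(r_i)=\mathrm{OPT}_k(q-1)/\ln q$, and the best $q$ gives ratio $w$.

For the radius objective, take the center of the cluster of $O$ as the new representative. The radius is then at most $r_iq/(q-1)$, which gives ratios $4$ and $e$.

### 2.2 Bidding

Given $r_1<\dots<r_L$, a *schedule* is a sequence of integers $\tau_1\le\dots\le\tau_L=L$ with $\tau_\ell\ge\ell$. For $c\in\{1,2\}$ put
$$F_c(\tau,\ell)=r_{\tau_\ell}+c\sum_{t\in\{\tau_1,\dots,\tau_\ell\},\ t<\tau_\ell}r_t .$$
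Let $\alpha_c=(1+\sqrt c)^2$ and $w_c=\min_{q>1}(q+c-1)/\ln q$. Thus $(\alpha_1,w_1)=(4,e)$ and $(\alpha_2,w_2)=(\alpha^*,w)$. The case $c=1$ is online bidding [6], and $c=2$ is closely related to the arguments of [2, 12]. We include a proof for completeness.

**Lemma 1.** *Let $0<\epsilon\le1$. For every sufficiently small $\eta>0$ there is an $L$ such that, with $r_\ell=(1+\eta)^{\ell-1}$:*

(a) *every schedule has an $\ell$ with $F_c(\tau,\ell)\ge(\alpha_c-\epsilon)r_\ell$;*

(b) *every random schedule has an $\ell$ with $E(F_c(\tau,\ell))\ge(w_c-\epsilon)r_\ell$.*

*Proof.* Let $\beta_1<\dots<\beta_m=\Lambda=r_L$ be the distinct values of $r_{\tau_\ell}$. Put $\beta_0=1$ and $H_j=\beta_1+\dots+\beta_j$. For $T\in[1,\Lambda]$ let $F(T)=\beta_j+cH_{j-1}$, where $j\ge1$ is least with $\beta_j\ge T$. If $\ell$ is least with $r_\ell\ge T$, then $F(T)\le F_c(\tau,\ell)$ and $r_\ell\le(1+\eta)T$. So it suffices to bound $F(T)/T$ from below for large $\Lambda$.

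(a) Suppose $F(T)\le\alpha T$ for all $T$, where $\alpha=\alpha_c-\epsilon/2$. Then $\beta_{j+1}+cH_j\le\alpha\beta_j$ for $0\le j<m$. For these $j$, the numbers $u_j=H_j/\beta_j$ satisfy $0\le cu_j<\alpha$ and
$$u_{j+1}-u_j\ge1+\frac{u_j}{\alpha-cu_j}-u_j=\frac{cu_j^2-(\alpha+c-1)u_j+\alpha}{\alpha-cu_j}.$$
The numerator has discriminant $(\alpha-(\sqrt c+1)^2)(\alpha-(\sqrt c-1)^2)<0$, so it is at least a positive constant. Hence $m$ is bounded in terms of $\epsilon$. So is $\Lambda\le\alpha^m$, a contradiction for large $L$.

(b) Integrating over each interval $(\beta_{j-1},\beta_j]$ gives
$$\int_1^\Lambda\frac{F(T)}{T^2}\,dT=\sum_{j=1}^m\Big(\frac{\beta_j}{\beta_{j-1}}-1+c\Big)-\frac{cH_m}{\Lambda}\ge w_c\ln\Lambda-\frac{cF(\Lambda)}\Lambda .$$
If $E(F(T))\le\alpha T$ for all $T$, it follows that $\alpha(\ln\Lambda+c)\ge w_c\ln\Lambda$. Now let $\Lambda$ grow. □

## 3 Proof of the Rigidity Theorem

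The upper bounds were proved in Section 2.1.

### 3.1 The Hub Graph

Fix any $1=r_1<\dots<r_L$, and let $D=\lceil10Lr_L\rceil$ and $g=5D$. For a large integer $N$ put
$$m_\ell=N^{(10g)^\ell},\qquad n=m_{L+1},\qquad k_\ell=n/m_\ell^3 .$$
Asymptotic notation refers to $N\to\infty$. As in [2], each point will belong to one group at each level, with rapidly growing group sizes. We choose the groups by the deletion method of Erdős [9].

**Lemma 2.** *For large $N$ there is a bipartite graph $G$ between a set $X$ of at least $n/2$ points and a set of hubs, with $k_\ell$ hubs of each level $\ell\le L$, such that:*

- *every point is adjacent to exactly one hub of each level;*
- *every hub of level $\ell$ has at most $2m_\ell^3$ neighbors;*
- *every cycle has more than $g$ edges.*

*Proof.* Let each of $n$ points choose a uniformly random hub at each level, independently. The degree bounds hold with probability $1-o(1)$ by the Chernoff bound. The expected number of cycles with $2t$ edges is at most $(Lm_L^3)^t$, and the sum over $2t\le g$ is $o(n)$. Delete one point from each such cycle. □

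Give length $r_\ell$ to the edges at hubs of level $\ell$. Let $d$ be the shortest-path distance, truncated at $D$. Grouping the points by their hubs of level $\ell$ shows that $\mathrm{OPT}_{k_\ell}\le2r_\ell$ in $(X,d)$.

The vertices within $2D$ edges of a point $x$ induce a tree $B(x)$. By the girth condition, $d$ on $B(x)$ is the tree distance truncated at $D$. Call $C\subseteq X$ *small* if its diameter is less than $D$. If $C$ is small and $x\in C$, then $B(x)$ contains every walk of length at most $D$ that starts in $C$. When we discuss $C$, "tree path" and "separates" refer to this tree. The *branches* at a hub $a$ are the components of $B(x)-a$.

The *rank* of a nonempty small set is the highest level of a hub on a tree path between two of its points. Singletons have rank $0$. Passing to a subset cannot increase the rank.

**Property 1.** *Paths with at most $g$ edges whose hubs have level less than $\ell$ reach at most $\sqrt{m_\ell}$ points from any given point. In particular, a small set of rank less than $\ell$ has at most $\sqrt{m_\ell}$ points.*

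Indeed, the number of points reached is $1$ for $\ell=1$, and otherwise at most $(g+1)(2m_{\ell-1}^3)^g=O(m_\ell^{0.3})$.

### 3.2 Making a Hierarchy Uniform

Let $\mathcal P_1,\dots,\mathcal P_M$, with $M\le L$, be partitions of $X$ into small sets, each refining the next. For $Y\subseteq X$, an *$\ell$-trace* is a nonempty intersection of $Y$ with a cluster of $\mathcal P_\ell$. The next proof uses a peeling argument in the spirit of Füredi [10].

**Lemma 3.** *There is a set $Y$ with $|Y|\ge(2L)^{-L^2-1}|X|$ such that, for each $\ell$, all $\ell$-traces have the same rank $\tau_\ell$.*

*Proof.* Start with $Y=X$, and let $v_\ell$ be the largest rank of an $\ell$-trace. Keep these numbers fixed. While the remaining set has an $\ell$-trace of rank less than $v_\ell$ for some $\ell$, delete that trace and charge its points to $\ell$. If at least half of $Y$ survives, take the survivors.

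Otherwise some $\ell$ was charged at least $|Y|/(2L)$ points. Restart with these points as $Y$. The traces charged to $\ell$ lie in different clusters of $\mathcal P_\ell$, so the restart lowers $v_\ell$. It raises no other $v_j$. Since $\sum_\ell v_\ell\le L^2$, there are at most $L^2$ restarts. □

Fix such a $Y$. Let the $0$-traces be its singletons, so that $0=\tau_0\le\tau_1\le\dots\le\tau_M$. Let $H_\ell$ be the sum of $r_t$ over the distinct positive values $t$ among $\tau_1,\dots,\tau_\ell$.

**Lemma 4.** *Let $C$ be an $\ell$-trace.*

(a) *For every $z\in X$ there is a $y\in C$ with $d(z,y)\ge2H_\ell$.*

(b) *If $\tau_\ell>0$, then $C$ has diameter at least $4H_\ell-2r_{\tau_\ell}$.*

*Proof.* Both bounds are less than $D$, so truncation does not affect them. We use induction on $\ell$. The case $\ell=0$ is trivial. If $\tau_\ell=\tau_{\ell-1}$, apply the hypothesis to an $(\ell-1)$-trace inside $C$.

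Suppose $t=\tau_\ell>\tau_{\ell-1}$. Some hub $a$ of level $t$ separates two points $x_1,x_2\in C$. The $(\ell-1)$-trace containing $x_i$ has rank less than $t$, so it lies in a single branch at $a$. Apply (a) to this trace and to the neighbor of $a$ in that branch. This gives a point $y_i\in C$ in the branch, at distance at least $r_t+2H_{\ell-1}$ from $a$.

Thus $d(y_1,y_2)\ge2r_t+4H_{\ell-1}$, which is (b). A point $z\in B(x_1)$ lies outside the branch of some $y_i$, so $d(z,y_i)\ge2r_t+2H_{\ell-1}=2H_\ell$. A point outside $B(x_1)$ is at distance $D$ from $x_1$. This proves (a). □

### 3.3 The Deterministic and Randomized Lower Bounds

**Lemma 5.** *Let $b(k)\le k^{1+o(1)}$ and let $N$ be large. For every $b$-hierarchy of $(X,d)$ there is a schedule $\tau$ such that, for all $\ell$, the partition $P_{k_\ell}$ has cost at least $2F_2(\tau,\ell)$ and radius at least $2F_1(\tau,\ell)$.*

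*Proof.* Put $\mathcal P_\ell=P_{k_\ell}$. Since $m_1$ is a fixed positive power of $n$, we have $|\mathcal P_\ell|\le k_\ell m_1\le n/m_\ell^2$. Apply Lemma 3 to those partitions $\mathcal P_1,\dots,\mathcal P_M$ whose clusters are all small.

If $\tau_\ell<\ell$, Property 1 gives $|Y|\le n/m_\ell^{3/2}=o(n)$, which is false. So $\tau_\ell\ge\ell$ for $\ell\le M$, and Lemma 4 gives both bounds. For $\ell>M$ put $\tau_\ell=L$. These partitions have cost $D$ and radius at least $D/2$, which is more than enough. □

Now choose the $r_\ell$ by Lemma 1. The optimum at $k_\ell$ is at most $2r_\ell$ for both objectives, so Lemma 1(a) gives the lower bounds $\alpha^*$ and $4$. The instance does not depend on the hierarchy. A random hierarchy therefore gives a random schedule, and Lemma 1(b) gives $w$ and $e$. This proves the Rigidity Theorem.

## 4 Proof of the Exponent Theorem

### 4.1 The Upper Bound $k^4$

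We use doubly exponential sizes, a standard device in generic chaining [15]. Let $\kappa_0=1$ and $\kappa_j=2^{2^{j-1}}$ for $j\ge1$. Let $Q_j$ be the common refinement of optimal partitions for $\kappa_0,\dots,\kappa_j$. Put $P_k=Q_j$ for the least $j$ with $\kappa_j\ge k$.

The partitions are nested, and $\mathrm{cost}(P_k)\le\mathrm{OPT}_k$. Also $|Q_j|\le2^{2^j-1}\le k^4$. The last inequality is immediate for $j\le1$, and for $j\ge2$ it follows from $k^4>\kappa_{j-1}^4=2^{2^j}$.

### 4.2 The Exponent 4 Is Necessary

Let $b(k)=O(k^\gamma)$ with $\gamma<4$. Take $r_1,\dots,r_L$ from Lemma 1, with $c=1$ and $4-\epsilon>\gamma$. In this subsection let $k_j=\lceil N^{r_j}\rceil$ and $X=[k_1]\times\dots\times[k_L]$. A similar product is used in [6].

For $x\ne y$ let $d(x,y)=2-j/L$, where $j$ is the last coordinate on which they agree, or $0$ if there is none. These distances lie in $[1,2]$, so $d$ is a metric. Partitioning by coordinate $j$ gives $\mathrm{OPT}_{k_j}\le2-j/L$.

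Suppose a $b$-hierarchy has ratio less than $1+1/(2L)$. Then $\mathrm{cost}(P_{k_j})<2-(j-1)/L$, so any two points in a cluster of $P_{k_j}$ agree on some coordinate $\ge j$. Fix a reference point in each cluster. For each $x$, choose a coordinate $\phi_j(x)\ge j$ on which $x$ agrees with the reference point of its cluster in $P_{k_j}$.

Some vector $(\phi_1,\dots,\phi_L)$ is shared by a set $Y$ of at least $|X|/L!$ points. Points of $Y$ in one cluster of $P_{k_j}$ are also together in $P_{k_1},\dots,P_{k_{j-1}}$, so they agree on all of the coordinates $\phi_1,\dots,\phi_j$. The sequence $\tau_j=\max(\phi_1,\dots,\phi_j)$ is a schedule, and counting the points of $Y$ gives
$$|P_{k_j}|\ge\frac1{L!}\prod_{t\in\{\phi_1,\dots,\phi_j\}}k_t\ge\frac{N^{F_1(\tau,j)}}{L!}.$$
For some $j$ this is at least $N^{(4-\epsilon)r_j}/L!$, which exceeds $b(k_j)$ for large $N$. Hence $p(b)\ge1+1/(2L)$.

### 4.3 Every Exponent Above 1 Helps

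Fix $\gamma>1$. Let $\nu(T)$ be the least size of a partition of cost at most $T$, and let $O(T)$ be such a partition. For some $\alpha<\alpha^*$ depending only on $\gamma$, we construct partitions $Q(T)$ that coarsen as $T$ grows, with $|Q(T)|\le\nu(T)^\gamma$ and cost at most $\alpha T$. Then $P_k=Q(\mathrm{OPT}_k)$ proves part (c).

In *state* $(T,H)$, the partitions have been defined up to $T$, and every point is within $H$ of its representative. A *bid* $\beta>T$ is *legal* if $\beta+2H\le\alpha T$. To carry it out, merge along $O(\beta)$ and use the result on $(T,\beta]$. The new state is $(\beta,H+\beta)$.

Let $q=1+\sqrt2$ and $u=q/(q-1)$. Choose an integer $m\ge1$ with $\gamma^{-m}\le\gamma-1$. Define $\delta$ by $(1+\delta)^m=3/2$, and put $\sigma=u\delta/(1+\delta)<1$. A state is *good* if $H\le(u-\sigma)T$.

**Lemma 6.** *There are $\alpha<\alpha^*$ and $\Lambda\ge2$ with the following property. From a good state $(T,H)$, any $\beta\in[\Lambda T,\frac32\Lambda T]$ can be reached by at least two legal bids, the first of which is at least $2T$, ending in a state $(\beta,H')$ with $H'\le u\beta$.*

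*Proof.* Scale so that $T=1$. Since $H$ is only an upper bound, we may replace it by $H_0=u-v$ for any $v\in[\sigma/2,\sigma]$. Put $\beta_0=1$, $\beta_{j+1}=\alpha\beta_j-2H_j$ and $H_{j+1}=H_j+\beta_{j+1}$. For $\alpha=\alpha^*$, the identities $\alpha^*=q+2u$ and $(q-1)^2=2$ give, by induction,
$$\beta_j=q^j+2vjq^{j-1},\qquad H_j=u\beta_j-vq^j .$$
So the bids increase, $\beta_1>2$, and $H_j<u\beta_j$. Fix $M\ge2$ so large that $\beta_M$ at $v=\sigma$ exceeds $3/2$ times $\beta_M$ at $v=\sigma/2$. For $j\le M$, all these strict inequalities persist for some $\alpha<\alpha^*$, uniformly in $v$. Let $\Lambda$ be the resulting $\beta_M$ at $v=\sigma/2$, and apply the intermediate value theorem in $v$. □

Begin with singletons, $H=0$, and $T$ below every positive distance. This state is good. From any good state put $T_i=\Lambda T(1+\delta)^i$ for $0\le i\le m$. We reach another good state as follows.

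*Case 1: $\nu(T_i)\le\nu(T_{i+1})^\gamma$ for some $i<m$.* Use Lemma 6 to reach $T_i$. The last partition has few enough clusters to be kept until $T_{i+1}$. The state $(T_{i+1},uT_i)$ is good by the choice of $\sigma$.

*Case 2: there is no such $i$.* Then $\nu(T_m)\le\nu(T_0)^{\gamma^{-m}}\le\nu(T_0)^{\gamma-1}$. Use Lemma 6 to reach a state $(\beta,H')$ with $\beta=T_0$. Continue as if the state were $(\beta,H'-\beta)$, which is good because $\sigma<1$.

We must justify this. The bids depend only on the function $\nu$, so the next bid $\beta'$ is known in advance, and $\beta'\ge2\beta\ge T_m$. Let $Q^-$ be the partition just before the bid $\beta$. For the bid $\beta$, merge $Q^-$ along the common refinement of $O(\beta)$ and $O(\beta')$. The cost bound is unchanged, and the size is at most $\nu(\beta)\nu(\beta')\le\nu(\beta)^\gamma$.

For the bid $\beta'$, merge $Q^-$ itself, with its old representatives, along $O(\beta')$. This coarsens the previous partition, and $\beta$ has not been added to $H$. Since $\beta'$ is not the last bid of its sequence, these modifications do not overlap.

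Each round at least doubles $T$, so $Q(T)$ is defined for all $T$. This proves the Exponent Theorem.

## 5 Proof of the Dichotomy Theorem

Suppose first that every complete graph is a minor of a graph in $\mathcal G$. Given a finite metric, take a clique minor with one branch set per point. Make the edges inside branch sets very short. Give one edge between each two branch sets the required distance, and make all other edges very long. One vertex from each branch set then reproduces the metric with arbitrarily small distortion, so Theorem 2 applies.

Now let $X$ be a set of vertices of a $K_h$-minor-free graph, and let $\epsilon\le1/4$. We use the following result of Bourneuf and Pilipczuk [4, Theorem 1.7].

> For every $\rho>0$ there is a totally ordered partition of the vertices into parts, each inducing a subgraph of diameter at most $\rho$, with the following property. Let $W_r(P)$ be the set of parts $P'$ joined to $P$ by a path of length at most $r$ that meets no part earlier than $P'$. Then for every $r>\rho$, $|W_r(P)|$ is bounded by a function of $h$ and $r/\rho$.

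Write $W_r(x)$ for $W_r$ of the part containing $x$. If $d(x,y)\le r$, then the earliest part on a shortest path from $x$ to $y$ belongs to $W_r(x)\cap W_r(y)$.

**Lemma 7.** *A vertex set $C$ of diameter at most $r$ is covered by $O_{h,\epsilon}(1)$ balls of radius $(\frac12+\epsilon)r$.*

*Proof.* Assume $r>0$, take $\rho=\epsilon r$, and let $\omega$ bound $|W_r|$. Let $W'(x)$ consist of the parts in $W_r(x)$ at distance at most $r/2$ from $x$; it includes the part of $x$. Choose a maximal $U\subseteq C$ whose sets $W'(x)$ are pairwise disjoint.

For distinct $x,y\in U$, the earliest part on a shortest path between them lies in $W'(x)\cap W_r(y)$ or in $W'(y)\cap W_r(x)$. Each $W_r(y)$ meets at most $\omega$ of the disjoint sets $W'(x)$. So $\binom{|U|}2\le\omega|U|$, and $|U|\le2\omega+1$.

By maximality, every point of $C$ is within $r/2$ of a part in $\bigcup_{x\in U}W'(x)$. Take one center in each of these parts. □

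The next lemma adapts to edge lengths the neighborhood complexity argument of Reidl, Sánchez Villaamil and Stavropoulos [14].

**Lemma 8.** *Let $Z$ be a nonempty vertex set, $R>0$ and $0<\zeta<1$. The vertices can be divided into $O_{h,\zeta}(|Z|)$ classes so that, for $x,y$ in one class and $z\in Z$ with $d(x,z)\le R$, we have $d(y,z)\le d(x,z)+\zeta R$.*

*Proof.* Take $\rho=\zeta R/2$, and let $\omega$ bound $|W_{3R}|$. Put $Z^*=\bigcup_{z\in Z}W_R(z)$ and $I(x)=W_R(x)\cap Z^*$. Classify $x$ by the set $I(x)$ and the numbers $\lfloor d(x,P)/\rho\rfloor$ for $P\in I(x)$.

If $P$ is the latest part in $I(x)$, then $I(x)\subseteq W_{3R}(P)$: join the two witnessing paths inside the part of $x$. So there are at most $1+\omega2^\omega|Z|$ sets $I(x)$. Each has at most $(R/\rho+2)^\omega$ possible lists of numbers.

If $d(x,z)\le R$, the earliest part $P$ on a shortest path from $x$ to $z$ lies in $I(x)$. Therefore $d(y,z)\le d(y,P)+\rho+d(P,z)\le d(x,z)+2\rho$. □

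**The algorithm.** For each power of two $\kappa$, Lemma 7 gives a set $Z(\kappa)$ of $O_{h,\epsilon}(\kappa)$ centers that cover $X$ with radius $(\frac12+\epsilon)\mathrm{OPT}_\kappa$. Let $r_i=(1+\epsilon)^i$. Let $\kappa_i$ be the least power of two with $\mathrm{OPT}_{\kappa_i}\le r_i$, and put $Z_i=\bigcup_{\kappa\le\kappa_i}Z(\kappa)$.

Start with singletons and with $2r_i$ below every positive distance. At step $i$, merge along the classes of Lemma 8 for $Z=Z_i$, $R=2r_i/\epsilon^2$ and $\zeta R=\epsilon^2r_i$. Let $P_k$ be the result of the first step $j$ with $r_j\ge\mathrm{OPT}_k$. Since $\kappa_j<2k$, it has $O_{h,\epsilon}(k)$ clusters.

**The analysis.** Two points of $X$ in one class at step $i$ are both near a common center in $Z_i$. Their distance is at most $(1+2\epsilon+\epsilon^2)r_i\le2r_i$.

Consider a cluster after step $j$. Its representative is within $(\frac12+\epsilon)r_j$ of some $z\in Z(\kappa_j)$, and $z\in Z_i$ for all $i\le j$. Follow the successive representatives of any member backwards from step $j$. As long as the distance to $z$ is at most $2r_j$, undoing step $i$ increases it by at most $\epsilon^2r_i$ if $r_i\ge\epsilon^2r_j$, and by at most $2r_i$ otherwise.

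These increases sum to at most $3\epsilon(1+\epsilon)r_j\le4\epsilon r_j$. So the distance never exceeds $(\frac12+5\epsilon)r_j\le2r_j$. Hence $\mathrm{cost}(P_k)\le(1+10\epsilon)(1+\epsilon)\mathrm{OPT}_k$. Rescaling $\epsilon$ proves the Dichotomy Theorem.

## 6 Proof of the Supplier Theorem

### 6.1 The Algorithms

Fix an optimal solution without idle suppliers for each $k$. Let $\mathrm{near}(x)$ be a nearest supplier to customer $x$, and put $\rho=\max_xd(x,\mathrm{near}(x))=\min_k\mathrm{OPT}_k$.

**Ratio $\alpha^*$ with $4k$ suppliers.** Let $r_i=(1+\sqrt2)^i$. Start from the least $i$ with $r_i\ge\rho$, or below every positive distance if $\rho=0$. Let $O_i$ be the optimal supplier set for the least power of two whose optimum is at most $r_i$. At step $i$ the open set is $U_i=\bigcup_{j\ge i}O_j$.

Begin with the optimal assignment to the first $O_i$. A supplier in $U_i\setminus U_{i+1}$ belongs to $O_i$, so it is within $r_i+r_{i+1}$ of a supplier in $O_{i+1}$. It passes its list to that supplier. The cost at step $i$ then obeys the bound (1). For $k$, use the first step with $r_i\ge\mathrm{OPT}_k$. The open set is a union of solutions for powers of two below $2k$, so it has fewer than $4k$ suppliers.

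**Ratio $4$ with $k^4$ suppliers.** Define $\kappa_j$ and $Q_j$ as in Section 4.1, using the customer lists of the optimal solutions. Put $\rho_j=\mathrm{OPT}_{\kappa_j}$. The cells of $Q_j$ have diameter at most $2\rho_j$. The difficulty is that different cells need different suppliers.

Let $J$ be least with $\rho_J\le\frac32\rho$. Choose a maximal set of customers, called *leaders*, that lie in distinct cells of $Q_J$ and have distinct nearest suppliers. Order the leaders arbitrarily. Attach each customer $x$ to the leader $\lambda(x)$ in its cell of $Q_J$, if there is one. Otherwise, by maximality, we can attach it to a leader $\lambda(x)$ with the same nearest supplier.

At stage $j\le J$, open the nearest supplier of the first leader in each cell of $Q_j$ that contains leaders. Assign $x$ to the supplier opened for the cell of $\lambda(x)$. Since the $Q_j$ are nested and leaders have distinct suppliers, this is a supplier hierarchy.

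Stage $J$ costs at most $2\rho_J+\rho\le4\rho$. Stage $j<J$ costs at most $2\rho_j+3\rho\le4\rho_j$. For $k$, use stage $\min(j,J)$, where $j$ is least with $\kappa_j\ge k$.

**Ratio $3$ with $16^k$ suppliers.** Following [7], call the suppliers $\mathrm{near}(x)$ *active*. The *$j$-signature* of an active supplier $s$ is the set of pairs $(i,o)$, $0\le i\le j$, such that the optimal solution for $2^i$ assigns to $o$ some customer $x$ with $\mathrm{near}(x)=s$.

Order the active suppliers. For $k$, take the least $j\ge0$ with $2^j\ge k$, and open the first supplier with each $j$-signature. Assign $x$ to the open supplier $s'$ that has the signature of $\mathrm{near}(x)$. The signature classes are nested, so this is a hierarchy. There are fewer than $4k$ possible pairs, hence at most $16^k$ signatures.

If $o$ serves $x$ in the optimal solution for $2^j$, it also serves some $x'$ with $\mathrm{near}(x')=s'$. Thus $d(x,s')\le d(x,o)+d(o,x')+d(x',s')\le3\,\mathrm{OPT}_k$.

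### 6.2 The Lower Bound $\alpha^*$

In the hub graph, let the points be customers and the hubs be suppliers. Then $\mathrm{OPT}_{k_\ell}\le r_\ell$. The customer lists of a supplier $b$-hierarchy form a $b$-hierarchy of $X$, and serving a list costs at least half its diameter. Lemmas 5 and 1 give $p_{\rm sup}(b)\ge\alpha^*$ for $b(k)\le k^{1+o(1)}$.

### 6.3 An Instance for Large Budgets

Let $b$ be any budget. We stack many copies of the hub graph, so that the hierarchy cannot keep suppliers of low level open in all of them. For a small $\eta>0$ we use the lengths

- $r_\ell=(1+\eta)^{\ell-1}$ for the lower bound $3$;
- $r_1=1$ and $r_\ell=\frac32(1+\eta)^{\ell-2}$ for $\ell\ge2$, for the lower bound $4$.

By Lemma 1 we can choose $L$ so that every schedule has $F_2(\tau,\ell)>4r_\ell$ for some $\ell$. In the second case, apply that lemma to $\tau_2,\dots,\tau_L$. Let $G$ be the hub graph for these lengths.

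For each level $\ell$, let $\Theta_\ell$ be a family of colorings $X\to[m_\ell]$. Its members are treated as distinct objects even if they coincide as functions. Define a graph as follows.

- The *customers* are the tuples $(x,\theta_1,\dots,\theta_L)$ with $x\in X$ and $\theta_j\in\Theta_j$.
- The *suppliers of level $\ell$* are the tuples $(a,\chi,\theta_\ell,\dots,\theta_L)$, where $a$ is a hub of level $\ell$ and $\chi\in[m_\ell]$.
- For each $\ell$, an edge of length $r_\ell$ joins $(x,\theta_1,\dots,\theta_L)$ to $(a,\theta_\ell(x),\theta_\ell,\dots,\theta_L)$, where $a$ is the hub of $x$ at level $\ell$.

Distances are shortest-path distances truncated at $D$. Each vertex lies *over* its first entry, and this projection maps walks to walks of the same length in $G$.

There are $K_\ell=(n/m_\ell^2)\prod_{j\ge\ell}|\Theta_j|$ suppliers of level $\ell$, so $\mathrm{OPT}_{K_\ell}\le r_\ell$. We choose $|\Theta_L|=1$ and, in decreasing order of $\ell$, $|\Theta_{\ell-1}|=\lfloor b(K_\ell)\rfloor+1$. Note that $K_1>\dots>K_L$. *Time $\ell$* refers to the solution for $k=K_\ell$.

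Suppose a supplier $b$-hierarchy has ratio less than $4$. For each $\ell\ge2$, choose $\theta^*_{\ell-1}\in\Theta_{\ell-1}$ that occurs in no supplier open at time $\ell$. Let $\theta_L^*$ be the only member of $\Theta_L$. From now on we consider only the customers $(x,\theta_1^*,\dots,\theta_L^*)$, which we identify with $X$.

A supplier is *native* if all its colorings are the starred ones, and *foreign* otherwise. There are $n/m_\ell^2$ native suppliers of level $\ell$. Those open at time $\ell$ have level at least $\ell$.

The *route* of $x$ at time $\ell$ is a shortest path from $x$ to its supplier at that time. Its length is less than $4r_\ell<D/2$. A route *crosses* the suppliers in its interior. Crossing a supplier of level $j$ costs $2r_j$, and ending at one costs $r_j$. A route to a supplier over $a$ visits a supplier over every hub on the tree path from $x$ to $a$.

**Lemma 9.** (a) *A route at time $\ell$ to a foreign supplier $s$ crosses a supplier whose level is at least $\ell$ and exceeds the level of $s$.*

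(b) *A route that visits two suppliers over the same hub of level $t$ crosses a supplier of level $t$ and one of level greater than $t$.*

*Proof.* All customers and all suppliers of level at most $j$ have an entry $\theta_j$, and adjacent ones agree on it. So this entry can change only across a supplier of level greater than $j$.

(a) The supplier $s$ has an entry $\theta_j\ne\theta_j^*$ with $j\ge\ell-1$. If its level is less than $\ell$, take $j=\ell-1$; otherwise take any unstarred entry. In both cases $j$ is at least the level of $s$.

(b) Consider two consecutive visits over that hub $a$. The projected walk lies in a tree, so it leaves $a$ and returns through the same neighbor $v$. If no supplier of level greater than $t$ lay between the visits, both would be to the same supplier $(a,\theta_t(v),\theta_t,\dots,\theta_L)$. This cannot happen on a path. □

The customer lists at times $1,\dots,L$ give partitions of $X$ into small sets, each refining the next. Take $Y$ and $\tau$ from Lemma 3. If $\tau$ were a schedule, Lemma 4(b) would give cost at least $F_2(\tau,\ell)>4r_\ell$ at some time $\ell$. So there is a least $\ell$ with $\tau_\ell<\ell$. **Fix this $\ell$, and put $t=\ell-1$.** Then $\tau_t=\tau_\ell=t$.

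At any one time, distinct traces have distinct suppliers. There are at most $Ln/m_\ell^2$ native suppliers of level greater than $t$. Property 1 now gives the following.

**Property 2.** *At any one time, the traces of rank $t$ served by native suppliers of level greater than $t$ contain $o(n)$ points in total. In particular, all but $o(n)$ points of $Y$ have foreign suppliers at time $\ell$.*

### 6.4 The Lower Bound 3

Here the colorings may be arbitrary. Take an $\ell$-trace $C$ with a foreign supplier.

If $\ell=1$, Lemma 9(a) gives a route of length at least $2r_2+r_1\ge3r_1$.

If $\ell\ge2$, a hub of level $t$ separates two points of $C$, so the route of one of them visits a supplier of level $t$. By Lemma 9(a), it also crosses a supplier of level at least $\ell$. Its length is at least $2r_\ell+r_{\ell-1}\ge3r_\ell/(1+\eta)$.

Letting $\eta\to0$ gives $p_{\rm sup}(b)\ge3$ for every budget.

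### 6.5 The Lower Bound 4

Let $b(k)\le2^{(\log k)^{O(1)}}$. Since $L$ is fixed, every $|\Theta_j|$ is at most $2^{(\log N)^{O(1)}}$. We build the instance with independent, uniformly random colorings. With probability $1-o(1)$ they satisfy the following.

**Property 3.** *For every hub $a$ of level $j$, distinct $\theta,\theta'\in\Theta_j$, and colors $\chi,\chi'$, at most $4m_j$ neighbors $v$ of $a$ have $\theta(v)=\chi$ and $\theta'(v)=\chi'$.*

Indeed, each such count is binomial with mean at most $2m_j$. It exceeds $4m_j$ with probability at most $e^{-2m_j/3}$, so a union bound applies.

Suppose the ratio is less than $4/(1+\eta)$. Our lengths satisfy $2r_2+r_1=4r_1$, and $2r_j+2r_{j-1}+r_1\ge4r_j/(1+\eta)$ for $j\ge2$. Therefore:

- **(E1)** No route at time $1$ crosses a supplier of level at least $2$.
- **(E2)** No route at time $j\ge2$ crosses both a supplier of level at least $j$ and another of level at least $j-1$.

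By (E1) and Lemma 9(a), all suppliers serving $X$ at time $1$ are native. So $\ell\ge2$ by Property 2.

Let $i\le t$ be the first time with $\tau_i=t$. Call an $i$-trace *typical* if its supplier at time $i$ is not a native one of level greater than $t$, and its supplier at time $\ell$ is foreign. By Property 2, the typical traces contain $\Omega(n)$ points in total.

Let $C$ be typical, with supplier $s$ at time $i$ and $s'$ at time $\ell$. Let $a$ be a hub of level $t$ that separates two points $x_1,x_2\in C$.

**Lemma 10.** *The supplier $s$ is native and lies over $a$.*

*Proof.* Suppose $i=1$, so that $s$ is native. If $t\ge2$ and $s$ is not over $a$, the route of $x_1$ or $x_2$ crosses a supplier over $a$, contrary to (E1). If $t=1$, then $s$ has level $1$ because $C$ is typical. Each customer has only one neighbor of level $1$, so by (E1) the routes to $s$ are single edges. Hence $s$ lies over $a$.

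Suppose $i\ge2$, so that $i-1\le\tau_{i-1}<t$. The $(i-1)$-traces of $x_1$ and $x_2$ lie in two different branches at $a$. Each contains two points separated by a hub of level $\tau_{i-1}$, and that hub separates one of the two from $a$. Call the points so obtained $y_1$ and $y_2$.

If $s$ is not over $a$, the route of $y_1$ or $y_2$ crosses suppliers of levels $\tau_{i-1}$ and $t$. If $s$ is over $a$ but foreign, the route of $y_1$ crosses one of level $\tau_{i-1}$ and, by Lemma 9(a), one of level greater than $t$. Both cases contradict (E2). □

**Lemma 11.** $|C|\le4m_t^{3/2}$.

*Proof.* At time $\ell$, every route from $C$ crosses a supplier of level at least $\ell$, by Lemma 9(a). By (E2), it crosses none of level $t$. Applied to $x_1$ and $x_2$, this shows that $s'$ lies over $a$. Write
$$s=(a,\chi,\theta_t^*,\dots),\qquad s'=(a,\chi',\theta'_t,\dots).$$
Since $s'$ is open at time $t+1$, we have $\theta_t'\ne\theta_t^*$.

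Let $y\in C$, and let $v$ be the last point on the tree path from $y$ to $a$. The path from $y$ to $v$ has no hub of level $t$, because the route of $y$ to $s'$ crosses no supplier of that level. It has no higher hub, because it is part of the path from $y$ to $x_1$ or $x_2$, and $C$ has rank $t$.

By Lemma 9(b), (E1) and (E2), the routes of $y$ at times $i$ and $\ell$ each visit just one supplier over $a$, namely their endpoint. So both enter that endpoint from a customer over $v$. This means that $\theta_t^*(v)=\chi$ and $\theta_t'(v)=\chi'$.

Property 3 leaves at most $4m_t$ choices for $v$. Property 1 leaves at most $\sqrt{m_t}$ choices of $y$ for each $v$. □

By Lemma 10, there are at most $n/m_t^2$ typical traces. By Lemma 11, they contain at most $4n/\sqrt{m_t}=o(n)$ points, a contradiction. Letting $\eta\to0$ gives $p_{\rm sup}(b)\ge4$. This proves the Supplier Theorem.

## 7 Conclusions and open questions

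Cutting a hierarchy lower can compensate for nesting, but in general metrics it takes polynomially more clusters to gain anything, and exponent $4$ to match the optimum. In minor-free graphs a constant factor is enough to come within $1+\epsilon$. For suppliers, a factor of $3$ remains whatever the budget.

We have not determined $p(k^\gamma)$ for $1<\gamma<4$, nor the supplier price between the three plateaus. The hub graph is not Euclidean, and it would be interesting to know the price with $O(k)$ clusters in Euclidean spaces of unbounded dimension. Finally, our upper bounds use optimal flat solutions and the whole input. How much of the gain from extra clusters or suppliers survives in polynomial time, or when customers arrive online?
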